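\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{Minimum Expected Distortion at Low SNR in Gaussian Source-Channel Coding with Bandwidth Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless Gaussian source is sent over a slowly fading channel with $b<1$ channel uses per source symbol, and only the receiver knows the channel gain.
For Rayleigh fading with fixed diversity order $L$ and SNR $P\to0$, we bound the least expected distortion over all codes of all blocklengths.
It agrees with the distortion of uncoded transmission through second order in $P$, and lies below it by a term of exact order $P^{2+1/L}$.
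The coefficient of this term is found within a factor of four for each $b<1$, and exactly in the limit $b\to0$.
In that limit, without diversity, the largest reduction in distortion per channel use is $P-2P^2+\frac{37}{6}P^3+o(P^3)$, whereas layered broadcast coding with successive refinement gives at most $P/e$.
The expansion is attained by sending a projection of the source in analog form and using the broadcast layers to say which projection was chosen.
It follows that, for $b<1$ and sufficiently low SNR, diversity of order $L$ outperforms a single path whose gain is known to the transmitter if and only if $bL\ge1$.
\end{abstract}

\section{Introduction}

A Gaussian source is to be reproduced across a slowly fading channel whose gain the transmitter does not know.
Ng, G\"und\"uz, Goldsmith and Erkip \cite{ng} minimized the expected distortion within one architecture, in which successive refinements of the source are carried by superimposed layers.
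They showed that as the bandwidth ratio $b$ vanishes, the reduction in distortion per channel use approaches the expected capacity of \cite{ss}, and that at high SNR diversity is more valuable than channel state information at the transmitter (CSIT).
We ask how far the distortion can be lowered by an arbitrary code when $b<1$ and the SNR is low, and what then becomes of these two conclusions.

The optimal layering was also derived in \cite{tssd}.
It has the best distortion exponent at high SNR when one end of the link has a single antenna \cite{ge}, but it need not be optimal at finite SNR.
For $b=1$ uncoded transmission is optimal \cite{gob}.
For $b<1$, hybrid digital-analog schemes are studied in \cite{mp,scv,ppr}; they send a fixed part of the source in analog form and describe the rest digitally.
The minimum expected distortion over all codes is listed as open in \cite{eg}.

The best earlier lower bound that we know for $b<1$ grants CSIT.
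The broadcast outer bounds of \cite{rfz,tds} improve on it under bandwidth expansion, but not under compression \cite{yll}.
At low SNR $P$, the CSIT bound and uncoded transmission differ by a term of order $P^2$.
We show that under Rayleigh fading with diversity order $L$ no code recovers any fixed fraction of this term.
Coding does give a gain of order $P^{2+1/L}$, and our two bounds on its coefficient meet as $b\to0$.
The gain comes from selecting a subspace in which the source happens to have extra energy.
The converse shows that every good code is nearly of this form, and that receivers with weak channels pay for the selection.

Section~\ref{sec:model} gives the model and the main theorem.
Section~\ref{sec:code} constructs the code, and Section~\ref{sec:conv} proves the converse.
Section~\ref{sec:ray} compares the result with layered coding and with CSIT, and Section~\ref{sec:end} concludes.

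\section{System Model}
\label{sec:model}

We use the model of \cite{ng}, written in real coordinates after the receiver has removed the channel phase.
The source is $S\sim\mathcal N(0,I_m)$.
An encoder, possibly randomized, produces $X\in\mathbb R^n$ with $\E\|X\|^2\le nP$, where $b=n/m<1$ is rational.
The receiver knows the power gain $\gamma$ and observes
\[
Y_\gamma=\sqrt\gamma\,X+Z,\qquad Z\sim\mathcal N(0,I_n).
\]
The gain is constant over the block and is the average of $L$ independent Rayleigh power gains of mean one.
Its density is
\[
f(\gamma)=c\,\gamma^{L-1}e^{-L\gamma},\qquad c=L^L/(L-1)!.
\]
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and logarithms are natural.

With the best decoder, the distortion per source symbol at gain $\gamma$ is $1-b\,r(\gamma)$, where
\[
r(\gamma)=\tfrac1n\,\E\bigl\|\E[S|Y_\gamma]\bigr\|^2
\]
is the reduction in distortion per channel use.
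Sending $n$ of the source symbols uncoded gives $r_u(\gamma)=\gamma P/(1+\gamma P)$.
The \emph{coding gain} of a code is $G=\int_0^\infty f\,(r-r_u)\,d\gamma$.
Let $G^*(b,P)$ be its supremum over all codes and blocklengths with $n/m=b$.
The minimum expected distortion is
\begin{equation}
D^*(b,P)=1-b\int_0^\infty f r_u\,d\gamma-b\,G^*(b,P).
\label{eq:D}
\end{equation}

\begin{theorem}
\label{thm}
Fix an integer $L\ge1$ and put
\[
\kappa_L=\frac{L^2c^{-1/L}}{(L+1)(2L+1)}.
\]
For each rational $b\in(0,1)$, as $P\to0$,
\begin{equation}
\max\Bigl\{\frac{1-b}4,\,1-3b\Bigr\}-o(1)\;\le\;\frac{G^*(b,P)}{\kappa_LP^{2+1/L}}\;\le\;1-b+o(1).
\label{eq:main}
\end{equation}
The $o(1)$ term on the right is uniform in $b$.
\end{theorem}

\section{Layered Broadcast Coding with Subspace Selection}
\label{sec:code}

Fix $k\ge2$ and suppose that the source contains $k$ blocks $S_0,\dots,S_{k-1}\in\mathbb R^n$.
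We use $k-1$ digital layers.
With $\gamma_*=(P/c)^{1/L}$, layer $l$ has target gain, correlation and power
\[
\gamma_l=\gamma_*(l/k)^{1/L},\qquad \varepsilon_l=\gamma_lP\sqrt l/k,\qquad P_l=\varepsilon_l^2(1+\gamma_lP)/\gamma_l .
\]
Put $\sigma=\sum_l l\gamma_l/k^2$.
The power left for the analog signal is $P_a=P-\sum_lP_l=P-(1+o(1))P^2\sigma$.
We let $n\to\infty$ first, and $o(1)$ refers to $P\to0$ with $k$ fixed.

For layer $l$, draw $\lceil(1-\varepsilon_l^2)^{-n/2}\rceil$ independent Haar orthogonal matrices $\Phi_{l,u}$.
Independently draw as many codewords $x_{l,u}$, uniform on the sphere of radius $\sqrt{nP_l}$.
Starting from $S^{(0)}=S_0$, the encoder picks the index $u_l$ that maximizes $\langle S^{(l-1)},\Phi_{l,u}S_l\rangle$, and forms
\[
S^{(l)}=S^{(l-1)}+\Phi_{l,u_l}S_l,\qquad
X=\sqrt{nP_a}\,\frac{S^{(k-1)}}{\|S^{(k-1)}\|}+\sum_{l=1}^{k-1}x_{l,u_l}.
\]
Thus $S^{(l)}=\sqrt{l+1}\,A_lS$, where $A_l$ has orthonormal rows and is determined by $u_1,\dots,u_l$.

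A spherical cap of cosine $\varepsilon$ has measure $(1-\varepsilon^2)^{n/2}$ up to a subexponential factor \cite{sh}.
Hence the largest and smallest cosines between a given vector and the vectors $\Phi_{l,u}S_l$ tend to $\pm\varepsilon_l$ in probability.
So $\|S^{(l)}\|^2/n$ tends to a limit $v_l$, with $v_0=1$ and $v_l=v_{l-1}+1+2\varepsilon_l\sqrt{v_{l-1}}$.
In particular $v_{k-1}/k\ge1+2P\sigma$.
The same estimate gives $\langle S^{(l)},S^{(k-1)}\rangle/n\ge l+1-o(1)$.

Each channel codebook is independent of the indices and of the other terms of $X$.
Nearest neighbor decoding therefore supports the rate that it would support in Gaussian interference \cite{lap}.
Layer $l$ is decoded when $\varepsilon_l^2<\gamma P_l/(1+\gamma P)$, that is, when $\gamma>\gamma_l$.

A receiver that decodes $l$ layers estimates $A_lS$ and applies $A_l^{\mathsf T}$ to the result.
If $l<k-1$, it uses the estimate $\sqrt{\gamma P(l+1)/k}\;Y_\gamma$, which gives
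\[
r(\gamma)\ge(1-o(1))\,\gamma P\,(l+1)/k .
\]
If $l=k-1$, it subtracts the codewords and then estimates linearly, which gives
\[
r(\gamma)\ge\frac{v_{k-1}}k\,\frac{\gamma P_a}{1+\gamma P_a}\ge(1+2P\sigma)\frac{P_a}P\,r_u(\gamma)
=\bigl(1+(1-o(1))P\sigma\bigr)r_u(\gamma).
\]
The normalized squared errors are uniformly integrable, so these limits hold in expectation.
Concatenating finitely many realizations of the codebooks within a fading block removes the common randomness, at an arbitrarily small cost.

The receivers above $\gamma_{k-1}$ contribute at least $(1-o(1))P^2\sigma$ to $G$.
Since $c\gamma_l^L=Pl/k$, the other receivers lose at most $o(P^2\sigma)$ plus
\[
\frac Pk\sum_{l=1}^{k-1}\int_0^{\gamma_l}c\gamma^L\,d\gamma=\frac{P^2\sigma}{L+1}.
\]
The trapezoidal rule for the convex function $x^{1+1/L}$ gives $\sigma\ge\gamma_*\bigl(\frac L{2L+1}-\frac1{2k}\bigr)$.
Therefore
\begin{equation}
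G\ge\Bigl(1-\frac3{2k}-o(1)\Bigr)\kappa_LP^{2+1/L}.
\label{eq:ach}
\end{equation}
For $b\le1/2$, take $k=\lfloor1/b\rfloor\ge\max\{2,1/(2b)\}$.
For $b>1/2$, use $k=2$ on $m-n$ channel dimensions and send the remaining symbols uncoded.
This proves the left side of \eqref{eq:main}.

\section{Lower Bound on the Expected Distortion}
\label{sec:conv}

The converse rests on three lemmas.
The first limits the information content of anything that a receiver can estimate well.
The second turns such a limit into a bound on the source energy in a selected subspace.
The third extracts a subspace from an arbitrary good code.

\subsection{Preliminaries}

We may assume that $X$ is bounded.
Indeed, replacing $X$ by $0$ outside a large ball does not increase the power, and it increases the expected distortion by an arbitrarily small amount, as one sees by approximating the decoders with bounded ones.
Write $\mmse(V|U)=\E\|V-\E[V|U]\|^2$ and
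\[
\I=\tfrac2nI,\qquad i(\gamma)=\I(X;Y_\gamma),\qquad \mu_V(\gamma)=\tfrac1n\mmse(V|Y_\gamma).
\]
In $\mu_V$, the triple $(S,X,V)$ is independent of $Z$.
The letter $W$ denotes an independent standard Gaussian array.

Suppose that a bounded vector is observed in unit Gaussian noise, with coordinate SNRs given by the diagonal matrix $\Gamma_0+t\Gamma$.
If $C$ is its posterior covariance, the mutual information satisfies \cite{gsv,pp}
\begin{equation}
2\,\frac{dI}{dt}=\E\tr\bigl(C^{1/2}\Gamma C^{1/2}\bigr),\qquad
2\,\frac{d^2I}{dt^2}=-\E\bigl\|C^{1/2}\Gamma C^{1/2}\bigr\|^2 .
\label{eq:immse}
\end{equation}
We also use two companion identities.
The Jacobian of $y\mapsto\E[V|Y_\gamma=y]$ is $\sqrt\gamma\Cov(V,X|Y_\gamma=y)$, and $n\,r'(\gamma)=\E\|\Cov(S,X|Y_\gamma)\|^2$.

For a random vector $N$, let $\K(N|U)$ be the mean relative entropy of its law given $U$ from the standard Gaussian law.
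It equals $I(N;U)$ when $N$ is standard Gaussian.
The maximum entropy property of the Gaussian gives
\begin{equation}
\E\|\E[N|U]\|^2\le2\K(N|U),
\label{eq:mean}
\end{equation}
and hence $r\le i\le\log(1+\gamma P)$.
Next let $H$ be a random symmetric matrix with $\|H\|_{\op}\le1$, and let $0<t\le1/4$.
The Gibbs variational principle, with $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$, gives
\begin{equation}
\bigl|\E[N^{\mathsf T}HN-\tr H]\bigr|\le2t\,\E\|H\|^2+\K(N|H)/t .
\label{eq:quad}
\end{equation}
If $\|B\|_{\op}\le a$ for a constant $a$, the choice $H=B^{\mathsf T}B/a^2$ yields
\begin{equation}
\bigl|\E\|BN\|^2-\E\|B\|^2\bigr|\le2t\,\E\|B\|^2+a^2\K(N|B)/t .
\label{eq:norm}
\end{equation}
We take $t=1/4$ unless another value is stated.

\subsection{Decodable Information}

Define $T(\gamma)$ and $R(\gamma)$ by
\[
\mu_X(\gamma)=\frac{T(\gamma)}{1+\gamma T(\gamma)},\qquad R(\gamma)=i(\gamma)-\log\bigl(1+\gamma T(\gamma)\bigr).
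\]
For an arbitrary code, they play the parts of the power in the undecoded layers and of the decoded rate.
By \eqref{eq:immse}, $i'=\mu_X$ and $\mu_X'\le-\mu_X^2$.
So $T\le P$ and $T$ is nonincreasing, which is the single-crossing property \cite{gwsv}.
Moreover $R(0)=0$ and $0\le R'=-\gamma T'/(1+\gamma T)\le-\gamma T'$.
Hence
\begin{equation}
R(\gamma)\le\gamma\bigl(P-T(\gamma)\bigr),\qquad \int_0^\gamma\frac{R(s)}{s^2}\,ds\le P-T(\gamma).
\label{eq:R}
\end{equation}
The following lemma uses a variant of the concavity of entropy power \cite{costa}.

\begin{lemma}
\label{lem:info}
For every bounded random vector $V$ and all $\gamma,s>0$,
\[
\I(V;\sqrt s\,V+W)\le R(\gamma)+(1+\gamma P)\,s\,\mu_V(\gamma).
\]
\end{lemma}

\begin{IEEEproof}
For $0\le t\le1$ let $\phi(t)=\I\bigl(X,V;\,Y_{(1-t)\gamma},\sqrt{ts}\,V+W\bigr)$.
The matrix $C^{1/2}\Gamma C^{1/2}$ in \eqref{eq:immse} has at most $n$ negative eigenvalues.
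The Cauchy--Schwarz and Jensen inequalities therefore give $\phi''\le-\min\{\phi',0\}^2$.

Put $M=\gamma\mu_X(\gamma)<1$ and $y=s\mu_V(\gamma)$.
Then $\phi(0)=R(\gamma)-\log(1-M)$ and $\phi'(0)=y-M$.
If $y\le M$, integrating the differential inequality gives
\[
\phi(1)\le\phi(0)+\log(1-M+y)\le R(\gamma)+y/(1-M).
\]
If $y>M$, concavity gives $\phi(1)\le\phi(0)+y-M$.
The same bound follows, because $-M-\log(1-M)\le M^2/(1-M)$.
Finally, $1/(1-M)=1+\gamma T(\gamma)\le1+\gamma P$.
\end{IEEEproof}

\subsection{Energy in a Selected Subspace}

Integrals of information or of MMSE are known to control Gaussian suprema up to universal constants \cite{liu,zadik}.
We need the exact constant, and we need it for quadratic forms.
The proof below uses a contraction argument related to \cite{al}, followed by an interpolation of the type used in \cite{npv}.

\begin{lemma}
\label{lem:width}
Let $\Pi$ be a finitely valued orthogonal projection of rank $n$, jointly distributed with $S$.
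Let $0<\beta\le1/4$ and $\alpha=\sqrt{2(1+2\beta)/(1-2\beta)}$.
Then
\[
\E\|\Pi S\|^2-n\le\frac{I(S;\Pi)}\beta+\alpha\int_0^{\alpha\beta}\frac{I(\Pi;\lambda\Pi+W)}{\lambda^2}\,d\lambda .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ take the values $\Pi_j$ with probabilities $\pi_j>0$, and set
\[
\Omega(\lambda)=\min_{h:\ \sum_j\pi_jh_j=0}\E\,\Psi(W),\qquad
\Psi(w)=\log\sum_j\pi_je^{\lambda\langle\Pi_j,w\rangle-h_j}.
\]
On the constraint plane the objective is coercive and has a positive definite Hessian, so the minimizer is smooth in $\lambda$.
At the minimizer, draw $V=\Pi_j$ with probability $\pi_je^{\lambda\langle\Pi_j,W\rangle-h_j-\Psi(W)}$ given $W$.
The first-order condition says that $V$ has law $\pi$.
Hence $\Omega'=\E\langle V,W\rangle$ and $I(V;W)=\lambda\Omega'-\Omega$.
Also $\Omega(0)=\Omega'(0)=0$.

We claim that $I(V;W)\le I(\Pi;\lambda\Pi+W)$.
Let $N_1$ and $N_2$ be observations of $W$ and $V$ in independent unit Gaussian noises, at SNRs $t$ and $\lambda^2/(1+t)$ respectively.
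Given $V$ and $N_1$, the density of $W$ is proportional to
\[
\exp\bigl(\langle\lambda V+\sqrt t\,N_1,w\rangle-\tfrac{1+t}2\|w\|^2-\Psi(w)\bigr).
\]
Since $\Psi$ is convex, every density of this form has covariance at most $(1+t)^{-1}$ times the identity \cite{bl}.
Thus $\bar W=\E[W|V,N_1]$ is a $\lambda/(1+t)$-Lipschitz function of $V$ for each value of $N_1$.
Using $I(V;N_1|N_2)=I(W;N_1|N_2)-I(W;N_1|V)$ and the I-MMSE formula \cite{gsv}, we get
\[
2\,\frac d{dt}I(V;N_1,N_2)=\mmse(\bar W|N_1,N_2)-\frac{\lambda^2}{(1+t)^2}\mmse(V|N_1,N_2)\le0 .
\]
Comparing $t=0$ with $t\to\infty$ proves the claim.
As $(\Omega/\lambda)'=I(V;W)/\lambda^2$, it follows that
\begin{equation}
\frac{\Omega(\alpha\beta)}{\alpha\beta}\le\int_0^{\alpha\beta}\frac{I(\Pi;\lambda\Pi+W)}{\lambda^2}\,d\lambda .
\label{eq:Omega}
\end{equation}

Now fix the minimizer $h$ for $\lambda=\alpha\beta$.
With $Q_j=\|\Pi_jS\|^2-n$ and $0\le u\le1$, put
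\[
F(u)=\E\log\sum_j\pi_j\exp\bigl(\sqrt u\,\beta Q_j+\sqrt{1-u}\,\alpha\beta\langle\Pi_j,W\rangle-h_j\bigr).
\]
Then $F(0)=\Omega(\alpha\beta)$, and the Gibbs variational principle gives $\beta(\E\|\Pi S\|^2-n)\le I(S;\Pi)+F(1)$.
By \eqref{eq:Omega}, it suffices to show that $F'\le0$.

Let $p_j(S,W)$ be the terms of the sum, normalized to add to one.
Draw $\Pi^1,\Pi^2$ independently from $p$ and put $H=\Pi^1-\Pi^2$, so that $\|H\|_{\op}\le1$.
Gaussian integration by parts, which for $Q_j$ reads $\E[Q_jg(S)]=\E\langle\Pi_jS,\nabla g(S)\rangle$, gives
\[
F'(u)=\tfrac12\beta^2\,\E\|HS\|^2-\tfrac14\alpha^2\beta^2\,\E\|H\|^2 .
\]
We have $\nabla_S\log p_j=2\sqrt u\,\beta(\Pi_j-\sum_lp_l\Pi_l)S$.
Relative entropy from the standard Gaussian is at most half the relative Fisher information \cite{gross}, so
\[
I(S;H)\le2I(S;\Pi^1|W)\le\E\sum_jp_j\|\nabla_S\log p_j\|^2\le2\beta^2\,\E\|HS\|^2 .
\]
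Now \eqref{eq:norm} with $t=\beta$ gives $(1-2\beta)\E\|HS\|^2\le(1+2\beta)\E\|H\|^2$, which is $F'\le0$.
\end{IEEEproof}

\subsection{Structure of Good Codes}

Fix a code with $G\ge0$, since otherwise there is nothing to prove.
From here on $P$ is smaller than a constant that depends only on $L$.
The constants in $\lesssim$ and $O(\cdot)$ also depend only on $L$.
Put $\tau=1/\log(1/P)$ and
\[
\ell=(r_u-r)^+,\qquad d=\log(1+\gamma P)-i,\qquad
\Delta_1=\int_0^\tau f\ell\,d\gamma,\qquad \Delta_2=\int_\tau^\infty\frac{f\,d}{1+\gamma P}\,d\gamma .
\]
Thus $\Delta_1$ is the loss of the weak receivers, and $\Delta_2$ measures the mutual information lost by the others.
Error terms will be expressed through
\[
\omega=(\Delta_1+\Delta_2)/P^2+P^{1/L}.
\]
Both $\ell$ and $d$ are at most $\gamma P-r$, and $G\ge0$ implies $\int f(\gamma P-r)\le2P^2$.
Hence $P\le\omega\le3$.
Moreover $d'\ge(P-T)/(1+\gamma P)^2\ge0$.
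Since $T$ is nonincreasing and $\int\gamma f=1$, this gives
\begin{equation}
P-T(\tau)\le(1+O(\tau))\,\Delta_2,\qquad d(1)\lesssim\Delta_2 .
\label{eq:loss}
\end{equation}

\begin{lemma}
\label{lem:lin}
There are a random variable $U$, with $(S,X,U)$ independent of $Z$, and a finitely valued $n\times m$ matrix $A=A(U)$ with orthonormal rows, such that $\eta=\I(S,X;U)$ and $v=\E\|AS\|^2/n$ satisfy
\begin{gather}
\eta\lesssim\tau^2P^2\omega,\qquad |v-1|\lesssim P,\label{eq:s1}\\
\mmse(X|U,AS)\lesssim n\tau^2P\omega,\label{eq:s2}\\
\E\langle X,AS\rangle\ge n\sqrt P\,(1-O(\omega)).\label{eq:s3}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Put $\delta=\tau^4P\omega$.

\emph{Step 1: choice of a gain.}
Let $g=\gamma P-r$, so that $0\le g\le\ell+\gamma^2P^2$.
Some $a\in[\tau^2,2\tau^2]$ has $\ell(a)\lesssim\tau^{-2L}\Delta_1$, and then $g(a)\lesssim\delta$.
The mean value theorem for $g/\gamma^2$ gives a $\gamma\in[a,2a]$ with
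\begin{equation}
\gamma P-2r+\gamma r'=-\gamma^3(g/\gamma^2)'\le8g(a)\lesssim\delta .
\label{eq:good}
\end{equation}
Fix this gain, and write $\xi=\sqrt\gamma X$, $Y=Y_\gamma$, $\hat\xi=\E[\xi|Y]$ and $M=\gamma\mu_X(\gamma)$.
By \eqref{eq:loss},
\begin{equation}
\tfrac1n\E\|\hat\xi\|^2\le\gamma P-M\le\gamma(P-T(\gamma))+\gamma^2P^2\lesssim\delta .
\label{eq:hat}
\end{equation}

\emph{Step 2: a posterior sample.}
Given $Y$, draw $\xi'$ independently from the posterior law of $\xi$.
Then $Z'=Y-\xi'$ is standard Gaussian and independent of $\xi'$.
Let $\zeta=\E[Z'|S,X,\xi']$.
We have $\E\langle\zeta,\xi\rangle=\E\langle Z+\xi-\xi',\xi\rangle=nM$ and $\K(Z'|S,X,\xi')=I(X;Y)-I(X;\xi')$.
So \eqref{eq:mean} gives
\begin{equation}
\E\|\zeta-\xi\|^2+2I(X;\xi')\le2n(\gamma P-M)\lesssim n\delta .
\label{eq:zeta}
\end{equation}
In particular $I(S;\xi')\lesssim n\delta$.

\emph{Step 3: the linear part of the decoder.}
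Expand $z\mapsto\E[S|Y=\xi'+z]$ in Hermite polynomials, and let $nw_j$ be the mean energy in degree $j$.
Then $\sum_jw_j=r$ and $\sum_jjw_j=\gamma r'$.
Also $w_0\lesssim\delta$ by \eqref{eq:mean}.
The coefficient of degree one is $\bar B=\E[Z'S^{\mathsf T}|\xi']=\E[\zeta S^{\mathsf T}|\xi']$.
By \eqref{eq:good},
\[
\tfrac1n\E\|\bar B\|^2=w_1\ge2(r-w_0)-\gamma r'\ge\gamma P-O(\delta).
\]
Obtain $B$ from $\bar B$ by deleting the singular values larger than $2$, and let $\Theta$ project onto the deleted right singular vectors.
Since $Z'$ is white given $\xi'$, \eqref{eq:norm} gives
\[
\E\|\bar B-B\|^2\le\E\|\Theta S\|^2\le\tfrac32\E\tr\Theta+O(n\delta)\le\tfrac38\E\|\bar B-B\|^2+O(n\delta).
\]
Hence $\E\langle\zeta,BS\rangle=\E\|B\|^2\ge n\gamma P-O(n\delta)$.

\emph{Step 4: the encoder is nearly linear.}
Let $q=\E\|B^{\mathsf T}B\|^2=\E\langle B^{\mathsf T}\zeta,B^{\mathsf T}BS\rangle$.
By \eqref{eq:norm}, $\E\|B^{\mathsf T}BS\|^2\lesssim q+n\delta$.
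The Jacobian of $\hat\xi$ is $\Cov(\xi|Y)$, so integration by parts in $Z'$ and \eqref{eq:hat} give
\[
\E\|B^{\mathsf T}(\xi-\hat\xi)\|^2=\E\tr\bigl(BB^{\mathsf T}\Cov(\xi|Y)\bigr)=\E\langle BB^{\mathsf T}Z',\hat\xi\rangle\lesssim\sqrt{qn\delta}.
\]
With \eqref{eq:hat} and \eqref{eq:zeta}, this shows $\E\|B^{\mathsf T}\zeta\|^2\lesssim\sqrt{qn\delta}+n\delta$.
Thus $q^2\lesssim(q+n\delta)(\sqrt{qn\delta}+n\delta)$, which forces $q\lesssim n\delta$.
Now \eqref{eq:quad} with $H=B^{\mathsf T}B/4$ gives $\E\|BS\|^2\le\E\|B\|^2+O(n\delta)$.
Since $\E\|\zeta\|^2\le n\gamma P$, we obtain $\E\|\zeta-BS\|^2\lesssim n\delta$, and so
\begin{equation}
\E\|\xi-BS\|^2\lesssim n\delta .
\label{eq:BS}
\end{equation}

\emph{Step 5: a short description of $B$.}
From now on let $B$ be built from an independent use of the channel with the same input, and let $B'$ be built from the actual output.
Then $\E\|(B-B')S\|^2\lesssim n\delta$ by \eqref{eq:BS}, and $I(S;B,B')\le2I(X;\xi')\lesssim n\delta$.
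So \eqref{eq:norm} gives $n\mu_B(\gamma)\le\E\|B-B'\|^2\lesssim n\delta$.

Take $U=\sqrt s\,B+W$ with $s=P/\tau^2$.
Lemma~\ref{lem:info}, \eqref{eq:R} and \eqref{eq:loss} give
\[
\eta\le\I(B;U)\lesssim\gamma\Delta_2+s\delta\lesssim\tau^2P^2\omega .
\]
By the concavity in \eqref{eq:immse}, $\mmse(B|U)\le2I(B;U)/s\lesssim n\delta$.
Apply \eqref{eq:norm} to $B-\E[B|U]$, noting that $I(S;B,U)=I(S;B)\lesssim n\delta$.
With $X_1=\gamma^{-1/2}\E[B|U]\,S$ and \eqref{eq:BS}, we get
\begin{equation}
\E\|X-X_1\|^2\lesssim n\delta/\gamma\lesssim n\tau^2P\omega .
\label{eq:X1}
\end{equation}

\emph{Step 6: orthonormal rows.}
Choose an $n\times m$ matrix $A_0(U)$ with orthonormal rows whose row space contains that of $\E[B|U]$.
Let $\Sigma$ be the second moment matrix of $A_0S$ given $U$.
Since $(\sqrt y-1)^2\le y-1-\log y$, maximum entropy gives $\E\|\Sigma^{1/2}-I_n\|^2\le n\eta$.
Write $X_1=\Lambda\Sigma^{-1/2}A_0S$, let $\Phi$ be an orthogonal polar factor of $\Lambda=\Lambda(U)$, and set $A=\Phi A_0$.
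Then $|\sqrt v-1|\le\sqrt\eta\lesssim P$, and \eqref{eq:s2} follows from \eqref{eq:X1}.

Let $\lambda_j$ be the eigenvalues of $\E[XX^{\mathsf T}|U]$, and put $y_j=(1+\lambda_j)/(1+P)$.
We have $i(1)\le\eta+\frac1n\E\sum_j\log(1+\lambda_j)$ and $\E\sum_j\lambda_j\le nP$.
Therefore
\[
\tfrac P{12}\,\E\sum_j(\sqrt{\lambda_j}-\sqrt P)^2\le\E\sum_j(\sqrt{y_j}-1)^2\le\E\sum_j(y_j-1-\log y_j)\le n(d(1)+\eta)\lesssim nP^2\omega .
\]
Singular values are $1$-Lipschitz in the Hilbert--Schmidt norm \cite{mirsky}.
Apply this, given $U$, to $X$ and $X_1$ viewed as operators from $\mathbb R^n$ to $L^2$.
Their singular values are the $\sqrt{\lambda_j}$ and those of $\Lambda$, respectively.
With \eqref{eq:X1} we get $\E\|\Lambda-\sqrt P\,\Phi\|^2\lesssim nP\omega$, and the triangle inequality gives $\E\|X-\sqrt PAS\|^2\lesssim nP\omega$.
Expanding the square and using $\E\|X\|^2\ge nT(\tau)$ proves \eqref{eq:s3}.
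Finally, a sufficiently fine quantization of $A$, among matrices with orthonormal rows, preserves all the bounds.
\end{IEEEproof}

\subsection{Proof of the Upper Bound on the Coding Gain}

Take $U$ and $A$ from Lemma~\ref{lem:lin}, and put $\Pi=A^{\mathsf T}A$ and $\tilde S=\E[S|Y_\gamma,U]$.
Since $Y_\gamma$ and $U$ are independent given $(S,X)$,
\begin{equation}
\tfrac2n\K(S|Y_\gamma,U)\le i(\gamma)+\eta .
\label{eq:budget}
\end{equation}

\emph{Any gain must come from $v>1$.}
Let $r_1=\E\|\Pi\tilde S\|^2/n$ and $r_2=\E\|\tilde S-\Pi\tilde S\|^2/n$, so that $r\le r_1+r_2$.
Split the relative entropy in \eqref{eq:budget} between the range of $\Pi$ and its complement.
Maximum entropy on the first part and \eqref{eq:mean} on the second give
\[
i+\eta\ge v-1-\log(v-r_1)+r_2\ge-\log(1-r_1/v)+r_2 .
\]
Consequently
\[
r\le v(1-e^{-i})+v\eta+(1-ve^{-i})\,r_2 .
\]
By \eqref{eq:mean}, the chain rule and \eqref{eq:s2},
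\[
r_2\le\eta+\I(X;Y_\gamma|U,AS)\lesssim\eta+\gamma\tau^2P\omega .
\]
Also $1-ve^{-i}\lesssim(1+\gamma)P$ and $1-e^{-i}\le r_u-d/(1+\gamma P)$.
So for every $\gamma$,
\[
r-r_u\le(v-1)^+\gamma P-\frac d{1+\gamma P}+O\bigl((1+\gamma^2)\tau^2P^2\omega\bigr).
\]
We use this directly for $\gamma>\tau$.
For $\gamma\le\tau$ we use it, without the term in $d$, to bound the first term of $r-r_u=(r-r_u)^+-\ell$.
Averaging gives
\begin{equation}
G\le P(v-1)^+-\Delta_1-\Delta_2+O(\tau^2P^2\omega).
\label{eq:G}
\end{equation}

\emph{A weak receiver that loses little can estimate $\Pi$.}
Let $\gamma\le\tau$ and $J=\sqrt{\gamma P}\,A^{\mathsf T}Y_\gamma$.
By \eqref{eq:mean} and \eqref{eq:budget}, $\E\|\tilde S\|^2\le n(\gamma P+\eta)$.
Also $\E\|J\|^2\le n\gamma P(1+\gamma P)$, and $\E\langle\tilde S,J\rangle\ge n\gamma P(1-O(\omega))$ by \eqref{eq:s3}.
Hence
\[
\E\|\tilde S-J\|^2\lesssim n(\eta+\gamma P\omega),\qquad
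\mmse(\tilde S|Y_\gamma)=\E\|\tilde S\|^2-nr\le n(\ell+\gamma^2P^2+\eta).
\]
Let $A'$ be an independent posterior copy of $A$ given $Y_\gamma$.
Then $\K(Y_\gamma|A,A')\le2\K(Y_\gamma|X)\le n\gamma P$.
So \eqref{eq:norm} with $t=\sqrt\tau$ gives
\[
\mmse(J|Y_\gamma)=\tfrac12\gamma P\,\E\|(A-A')^{\mathsf T}Y_\gamma\|^2\ge n\gamma P\bigl[(1-2\sqrt\tau)\mu_A-2\gamma P/\sqrt\tau\bigr].
\]
Combining these bounds through $(y+z)^2\le(1+\sqrt\tau)y^2+(1+1/\sqrt\tau)z^2$, we find
\begin{equation}
\mu_A(\gamma)\le\frac{(1+O(\sqrt\tau))\,\ell+O(\eta/\sqrt\tau)}{\gamma P}+O(\omega/\sqrt\tau).
\label{eq:muA}
\end{equation}

Let $\Pi_0$ be a projection of rank $n$, determined by $Y_\gamma$, whose range contains the rows of $\E[A|Y_\gamma]$.
Jensen's inequality gives $\E\tr(\Pi\Pi_0)=\E\|A\Pi_0\|^2\ge n(1-\mu_A)$.
Estimating $\Pi$ by $x\Pi_0+(1-x)bI_m$ shows that, for every $x\in[0,1]$,
\begin{equation}
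\mu_\Pi(\gamma)\le(1-b)(1-x)^2+2x\,\mu_A(\gamma).
\label{eq:muPi}
\end{equation}

\emph{The price of $v$.}
Fix $\theta\in[1/2,1)$.
Apply Lemma~\ref{lem:width} with $\beta$ chosen so that $\alpha\beta=\tau P/(\sqrt2\,\theta)$.
Then $\alpha=\sqrt2+O(P)$.
Substitute $\lambda=\gamma P/(\sqrt2\,\theta)$ and bound the integrand by Lemma~\ref{lem:info} at gain $\gamma$, with $s=\lambda^2$.
The result is
\begin{equation}
P(v-1)^+\le O(\eta/\tau)+(1+O(P))\int_0^\tau\Bigl[\theta\,\frac{R(\gamma)}{\gamma^2}+\frac{P^2}{2\theta}\,\mu_\Pi(\gamma)\Bigr]d\gamma .
\label{eq:v}
\end{equation}
By \eqref{eq:R} and \eqref{eq:loss}, the term in $R$ contributes at most $\theta\Delta_2+O(\tau P^2\omega)$.

For the other term, use \eqref{eq:muPi} with $x=\min\{1,\theta^2c\gamma^L/P\}$.
Its first part contributes at most
\[
\frac{(1-b)P^2}{2\theta}\int_0^\infty(1-x)^2\,d\gamma=\theta^{-1-2/L}(1-b)\,\kappa_LP^{2+1/L}.
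\]
On $[0,\tau]$ we have $Px/(\theta\gamma)\le\theta(1+O(\tau))f(\gamma)$.
By \eqref{eq:muA}, the second part therefore contributes at most $\theta\Delta_1+O(\sqrt\tau P^2\omega)$.
Inserting \eqref{eq:v} in \eqref{eq:G} gives
\[
G\le\theta^{-1-2/L}(1-b)\,\kappa_LP^{2+1/L}-(1-\theta)(\Delta_1+\Delta_2)+O(\sqrt\tau)\bigl(\Delta_1+\Delta_2+P^{2+1/L}\bigr).
\]
With $\theta=1-\tau^{1/4}$, the total coefficient of $\Delta_1+\Delta_2$ is negative for small $P$.
No constant depends on $m$, $n$ or the code.
This proves the right side of \eqref{eq:main}, uniformly in $b$, and completes the proof of Theorem~\ref{thm}.

\section{Comparison with Layered Coding and CSIT}
\label{sec:ray}

Consider first the limit of small bandwidth ratio.
An encoder may ignore source symbols, so $G^*(b,P)$ can only increase as $b$ decreases.
The uniform upper bound in Theorem~\ref{thm}, and \eqref{eq:ach} for arbitrarily large $k$, give
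\begin{equation}
\lim_{b\to0}\frac{1-D^*(b,P)}b=\int_0^\infty\frac{\gamma P}{1+\gamma P}\,f(\gamma)\,d\gamma+(1+o(1))\,\kappa_LP^{2+1/L}.
\label{eq:b0}
\end{equation}
For $L=1$ we have $\kappa_1=1/6$, and the right side is
\[
P-2P^2+\tfrac{37}6P^3+o(P^3).
\]
For the scheme of \cite{ng}, the same limit is the expected capacity.
A layer of power $p$ aimed at gain $\gamma$ has rate at most $\gamma p$, and when $L=1$ it is decoded with probability $e^{-\gamma}$.
The expected capacity is therefore at most $P/e$.
Uncoded transmission already recovers this factor of $e$, and \eqref{eq:b0} says how much more any code can add.

The power distribution that attains \eqref{eq:b0} has a simple form.
As $k\to\infty$, the layers of Section~\ref{sec:code} have, to leading order in $P$, the power density
\[
\rho(\gamma)=L\,c^2\gamma^{2L},\qquad 0\le\gamma\le(P/c)^{1/L}.
\]
Only the upper end of the range depends on $P$.
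Additional digital power thus opens higher layers and leaves the lower ones as they were, which reverses the behavior found in \cite{ng} for successive refinement.

Finally, fix $b<1$.
With CSIT and the same short-term power constraint, the distortion at gain $\gamma$ is $(1+\gamma P)^{-b}$.
Since $\int\gamma^2f=1+1/L$, equation \eqref{eq:D} and Theorem~\ref{thm} show that CSIT lowers the minimum expected distortion by
\[
\tfrac12\,b(1-b)(1+1/L)P^2+o(P^2).
\]
They also allow us to weigh CSIT against diversity:
\begin{align*}
\text{CSIT, one path:}\quad&D=1-bP+b(1+b)P^2+O(P^3),\\
\text{no CSIT, $L\ge2$ paths:}\quad&D^*=1-bP+b(1+1/L)P^2-\Theta(P^{2+1/L}).
\end{align*}
At sufficiently low SNR, CSIT is better if $bL<1$, and diversity is better if $bL>1$.
If $bL=1$, the second-order terms agree and the coding gain decides in favor of diversity.

\section{Conclusion}
\label{sec:end}

We bounded the minimum expected distortion over all codes for a Gaussian source under bandwidth compression and Rayleigh fading with diversity order $L$, at low SNR.
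Uncoded transmission is optimal through second order, and the best coding gain has order $P^{2+1/L}$.
As $b\to0$, layered subspace selection attains the optimal coefficient $\kappa_L$.
For fixed $b$ our bounds on the coefficient differ by a factor of at most four.
Its exact value for fixed $b$ remains open, as does the minimum expected distortion at moderate SNR.

\end{document}
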